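\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Multi-Pass Memory Lower Bounds at the Generative Exponent\\ in Gaussian Multi-Index Models}
\author{Claude}
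\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study weak recovery in Gaussian multi-index models of generative exponent $k\ge3$, where spectral methods with linearly many samples fail. Statistical query and low-degree bounds predict that efficient algorithms need about $d^{k/2}$ samples. We prove this bound for algorithms whose only restriction is their working memory. For every channel with bounded likelihood ratio, an algorithm that makes $K$ passes over the data with $S$ bits of memory needs $d^{k/2-o(1)}$ samples whenever $KS\le d^{3/2}$. For single-index models one pass with nearly linear memory attains this exponent, so polynomially more passes or memory in this range save no power of $d$ in samples. For $d^{3/2}\le KS\le d^{2-\Omega(1)}$ we obtain the bound $d^{1-o(1)}(d^2/KS)^{k-2}$. For Gaussian sparse parities the latter bound holds down to $KS=d$, and shows that their sample complexity at nearly linear memory is $d^{k-1+o(1)}$. Below the threshold we also find the optimal probability of success, up to a factor $d^{o(1)}$ in its logarithm.
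\end{abstract}

\tableofcontents

\section{Introduction}

In a multi-index model, a label $y$ depends on a covariate $x\in\R^d$ only through $W^Tx$, where the unknown matrix $W\in\R^{d\times p}$ has a bounded number of orthonormal columns. The first task of any feature learner is \emph{weak recovery}: finding a vector correlated with the range of $W$. Its difficulty is believed to be governed by the \emph{generative exponent} $k$, the lowest degree of a polynomial of $W^Tx$ whose conditional mean depends on the label \cite{DPLB,DLB}.

For $k=2$, message passing predicts a sharp threshold at $n=\alpha_cd$ samples \cite{Troiani}. Defilippis, Dandi, Mergny, Krzakala and Loureiro \cite{Source} designed spectral estimators for that threshold, and their conjecture on the symmetric estimator is proved in \cite{KMP}. Their work sets aside the harder models, with sparse parity as the main example, and proposes higher-order spectral constructions as a way to study them.

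For those models $\tO(d)$ samples determine $W$, while known efficient algorithms use about $d^{k/2}$. The evidence that this gap is real comes mostly from statistical queries and low-degree polynomials. Neither class contains the iterative methods that revisit one data set many times, such as power iteration with nonlinear updates or multi-epoch gradient descent. This matters, because data reuse has already overturned one proposed barrier, the information exponent \cite{Dandi}. What these methods have in common is a small working state. We therefore ask:

\begin{center}
\emph{Can many passes over the data, with arbitrary computation but limited memory,\\ beat the generative exponent?}
\end{center}

\paragraph{Main contributions ---}
Consider algorithms with $K$ passes and $S$ bits of memory, and any channel with bounded likelihood ratio and generative exponent $k\ge3$. We prove that weak recovery requires
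\begin{equation}\label{eq:headline}
n\ \ge\ d^{-o(1)}\min\Big\{d^{k/2},\ d\Big(\frac{d^2}{KS}\Big)^{k-2}\Big\}.
\end{equation}
The signal strength is constant, $k$ may be even or odd, and $K$ may be polynomial in $d$. The first term is the minimum for all $KS\le d^{3/2}$. For single-index models the sample exponent is therefore exactly $k/2$ throughout that range, with no trade-off against passes or memory. For sparse parities the first term can be dropped. At nearly linear memory they need $d^{k-1}$ samples, although $d^{k/2}$ suffice in polynomial time. Finally, below the threshold we show that guessing a warm start is essentially the best possible strategy.

\paragraph{Other related works ---}
The closest result is that of Dudeja and Hsu \cite{DH}. For non-Gaussian component analysis and some generalized linear models they prove $n\lambda^2KS\gtrsim d^{\lceil(k+1)/2\rceil}$, provided that the signal strength $\lambda$ decays fast enough with $d$. They prove a stronger product bound for a problem related to parities, again for a vanishing signal. The first bound reaches $d^{k/2}$ only for even $k$ and $KS\approx d$, and it leaves open that each additional pass saves samples in proportion. Our bound \eqref{eq:headline} holds at constant signal, covers odd $k$, and excludes such savings up to $KS=d^{3/2}$.

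Statistical query and low-degree bounds for index models are proved in \cite{DPLB,DLB,LM}. Lower bounds for stochastic gradient descent on fresh samples appear in \cite{BGJ,BS}, and for a bounded number of first-order iterations in \cite{CMW}. One-pass memory bounds for learning originate in \cite{Raz,GRT}; see \cite{MST} for recent one-pass results in high-dimensional statistics. The method of \cite{Raz,GRT} was extended to a constant number of passes in \cite{LTWY}. A multi-pass notion of information cost was introduced in \cite{BGLWWZ}, and \cite{GHPS} proves multi-pass bounds for detecting planted structures.

Our proof borrows several ideas. Conditioning on the memory states at one position of the stream, across all passes, is in the spirit of \cite{BGLWWZ}. Lemma~\ref{lem:bias} plays the role of the extractor property in \cite{GRT}. Our localization of posteriors is a variant of pinning \cite{Montanari,RT}. The algorithms of Proposition~\ref{prop:upper} are known in substance \cite{BGJ,HSSS,DNGL,DPLB} and are included to show tightness.

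\section{Setting and Notations}

\paragraph{Notations ---}
We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the Euclidean norm and inner product of vectors, matrices and tensors. The Hermite tensor of order $j$ is $\He_j$, and $\tr^m$ is the $m$-fold partial trace. The constants $c,C$ depend only on $p$, $k$ and the parameter $\varepsilon$ below. Both $X\lesssim Y$ and $X\le\tO(Y)$ mean $X\le d^{o(1)}Y$, uniformly over algorithms.

\paragraph{The Gaussian multi-index model ---}
The matrix $W$ is uniform among $d\times p$ matrices with orthonormal columns, and $p$ is fixed. Given $W$, the samples $\xi_i=(x_i,y_i)$, $i\le n$, are independent with law $P_W$:
\[
x_i\sim\mathsf N(0,I_d),\qquad z_i=W^Tx_i,\qquad y_i\sim\mathsf P(\cdot\mid z_i).
\]
Let $P$ be the joint law of $W$ and the samples. Let $\mathsf Z$ be the marginal law of a label, and $P_0=\mathsf N(0,I_d)\otimes\mathsf Z$. Put $L(y,z)=\mathrm d\mathsf P(y\mid z)/\mathrm d\mathsf Z(y)$, so that $\mathrm dP_W/\mathrm dP_0=L(y,W^Tx)$.

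\begin{assumption}\label{ass}
$L\le A$, where $e\le A\le\exp((\log d)^{3/5})$. The channel may depend on $d$.
\end{assumption}

No smoothness is assumed. Every fixed channel with finitely many labels qualifies, including noiseless ones.

\begin{definition}
The channel has \emph{generative exponent at least $k$} if $\E[\pi(z)\mid y]=\E\pi(z)$ for every polynomial $\pi$ of degree less than $k$. It has \emph{harmonic exponent at least $k$} if the same identity holds for all the functions $\|z\|^{2m}\pi(z)$, $m\ge0$.
\end{definition}

\begin{definition}
A \emph{$(K,S)$-algorithm} reads $\xi_1,\dots,\xi_n$ in this order, $K$ times. It keeps a state of $S$ bits. The next state is an arbitrary function of the current state, the current sample, the time, and a random seed of unlimited length. The output is a unit vector $\hat v\in\R^d$ computed from the last state and the seed. The algorithm achieves \emph{weak recovery} if $\|W^T\hat v\|$ does not tend to zero in probability.
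\end{definition}

\section{Main Technical Results}

\subsection{Lower bound}

\begin{theorem}\label{thm:main}
Fix $p$, $k\ge3$ and $\varepsilon\in(0,\frac12)$, and let Assumption~\ref{ass} hold. Let $\Theta\le d^{1-\varepsilon}$, and suppose that either
\begin{enumerate}
\item[(a)] the generative exponent is at least $k$ and $\Theta\ge\sqrt d$, or
\item[(b)] the harmonic exponent is at least $k$ and $\Theta\ge d^{\varepsilon}$.
\end{enumerate}
If $n\le d^{k-1-\varepsilon}\,\Theta^{2-k}$ and $KS\le d^{1-\varepsilon}\,\Theta$, then for large $d$ every $(K,S)$-algorithm satisfies
\[
P\Big(\|W^T\hat v\|^2>d^{\varepsilon/2}\,\frac\Theta d\Big)\le\exp\big(-d^{-\varepsilon/2}\,\Theta\big).
\]
\end{theorem}

\begin{corollary}\label{cor:exponent}
Let $n\le d^{\mathsf a}$ and $KS\le d^{\mathsf b}$ with $1\le\mathsf b<2$. Under Assumption~\ref{ass}, weak recovery is impossible if the generative exponent is at least $k\ge3$ and
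\[
\mathsf a<\min\{k/2,\ 1+(k-2)(2-\mathsf b)\}.
\]
If the harmonic exponent is at least $k$, it is impossible whenever $\mathsf a<1+(k-2)(2-\mathsf b)$.
\end{corollary}

\begin{proof}
For small $\varepsilon$, take $\Theta=\max\{\sqrt d,d^{\mathsf b-1+\varepsilon}\}$ in the first case and $\Theta=d^{\mathsf b-1+\varepsilon}$ in the second.
\end{proof}

The bound is superlinear for every $\mathsf b<2$. This range cannot be enlarged: with $\tO(d^2)$ bits one can store $\tO(d)$ samples and search exhaustively.

\subsection{Matching algorithms}

\begin{proposition}\label{prop:upper}
Fix $\varepsilon>0$ and a channel, independent of $d$, with generative exponent exactly $k\ge3$. There are one-pass algorithms with $O(d\log d)$ bits that reach $\|W^T\hat v\|\ge\frac12$
\begin{enumerate}
\item[(i)] with probability $e^{-O(\Theta)}$ from $d^{k-1+\varepsilon}\Theta^{2-k}$ samples, for any $1\le\Theta=o(d)$;
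\item[(ii)] with probability $1-o(1)$ from $d^{k-1+\varepsilon}$ samples;
\item[(iii)] with probability $1-o(1)$ from $d^{k/2+\varepsilon}$ samples, if $p=1$.
\end{enumerate}
\end{proposition}

Apply Theorem~\ref{thm:main} with $\Theta=d^{\chi-\varepsilon}$ and part (i) with $\Theta=d^{\chi+\varepsilon}$. This identifies the optimal success probability.

\begin{corollary}\label{cor:prob}
Fix a channel with bounded $L$ and generative exponent exactly $k\ge3$. Let $n=d^{\mathsf a}$ with $1<\mathsf a<k/2$, and put $\chi=(k-1-\mathsf a)/(k-2)$. Suppose that $S\ge d\log^2d$ and $KS\le d^{\mathsf b}$ with $\mathsf b<1+\chi$. Then the largest value of $P(\|W^T\hat v\|\ge\frac12)$ over $(K,S)$-algorithms is $\exp(-d^{\chi+o(1)})$. If the harmonic exponent is also $k$, this holds for all $1<\mathsf a<k-1$.
\end{corollary}

\subsection{Outline of the proof}

At constant signal a single stored sample carries a constant amount of information. A record of all the memory states may therefore reveal $W$, and the proof must use the fact that the algorithm forgets. We do so through the inequality
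\begin{equation}\label{eq:informal}
\E\log(\text{likelihood ratio of the end-of-pass states})\ \le\ \sum_i\E\log\int L(y_i,W'^Tx_i)\,\mu_i(\mathrm dW').
\end{equation}
Here $\mu_i$ is the posterior given only the states at the two ends of the stream and at position $i$. The laws of the samples under these conditionings have total relative entropy about $KS$. The inequality survives conditioning on rare events, and it survives conditioning $\mu_i$ on any further function of $W$ and the earlier samples.

We use the last property to localize $\mu_i$ around a center $a_i$, at no cost in that entropy budget. The right side of \eqref{eq:informal} then has three parts. The first depends on $\mu_i$ only through $a_i$. It is controlled by a union bound over $\tO(d)$ bits instead of $KS$ bits, which is why no trade-off appears. The second is a fluctuation, controlled by the entropy budget. The third comes from the few samples aligned with their center, and is at most a fraction $\vartheta<1$ of the total information. Localization requires an a priori bound on that information, which we get by induction on the length of the stream. The details are in Appendices~\ref{app:par}--\ref{app:sweep}.

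\section{Examples}

\paragraph{Single-index classification.}
Let $y\in\{\pm1\}$ with $\E[y\mid z]=g(z)$. Suppose that the first nonzero Hermite coefficient of $g$ of positive degree has degree $k\ge3$. By Corollary~\ref{cor:exponent} and Proposition~\ref{prop:upper}(iii), the sample complexity is $d^{k/2+o(1)}$ for all $K,S$ with $S\ge d\log^2d$ and $KS\le d^{3/2}$.

\paragraph{Sparse parity.}
Let $y=\mathrm{sign}(z_1\cdots z_k)$ with $k\ge3$. Then $L\le2$, and $L-1$ is odd in each coordinate. A monomial of degree less than $k$ omits some coordinate, so the harmonic exponent is $k$. If $S\ge d\log^2d$ and $KS\le d^{1+o(1)}$, the sample complexity is $d^{k-1+o(1)}$. The polynomial-time rate $d^{k/2}$ \cite{DLB} requires $KS\ge d^{3/2-o(1)}$. This constrains every streaming implementation of a higher-order spectral method for parities.

\paragraph{Regression with Gaussian noise.}
Let $y=g(z)+\mathsf N(0,s^2)$ with $g$ bounded and $s>0$. Clip the labels at $\pm(\log d)^{0.55}$. With probability $1-o(1)$ no label changes. The clipped channel satisfies Assumption~\ref{ass}, and neither exponent decreases. Hence Corollary~\ref{cor:exponent} applies.

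\paragraph{Training neural networks.}
Consider any architecture with $O(wd)$ parameters, each stored with $d^{o(1)}$ bits. Train it for $K$ epochs with any loss, using full-batch or fixed-order minibatch gradients, with or without momentum. If $wK\le\sqrt d$, no given neuron correlates with the indices before $n=d^{k/2-o(1)}$.

\section{Conclusion and Perspectives}

The barrier $d^{k/2}$ holds for all algorithms with $KS\le d^{3/2}$, however they reuse data and however much they compute. For parities, limited memory creates a strictly higher barrier.

We do not know whether \eqref{eq:headline} is tight for $d^{3/2}<KS<d^2$. Our argument needs $\Theta\ge KS/d$, the number of samples that can be stored, and it tolerates events of probability about $e^{-\Theta}$. By Proposition~\ref{prop:upper}(i), an argument with both features cannot do better. Unbounded likelihood ratios, and streams that are reshuffled between passes, are also not covered.

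\appendix

\section{Parameters and Gaussian Smoothing}\label{app:par}

Work under the hypotheses of Theorem~\ref{thm:main}. Set $R=\lceil d^{\varepsilon/(2k+20)}\rceil$ and
\[
q=\frac{R\Theta}d,\qquad \tau=Rq,\qquad \kappa=R^6,\qquad u=\frac\Theta{R^2},\qquad \Lambda=\frac{d\Theta}{R^{10}},\qquad \delta=d^{-4k}.
\]
For large $d$,
\begin{equation}\label{eq:par}
R^{20}\le\Theta\le d/R^{20},\qquad KS\le\Lambda,\qquad nd\tau^k\le\Theta^2/R^{10}.
\end{equation}
We often use the entropy inequality $\E_\nu F\le\KL(\nu\|\nu')+\log\E_{\nu'}e^F$.

For bounded $h:\R^p\to\R$ let $\bar h(\omega,\Sigma)=\E h(\omega+\Sigma^{1/2}\zeta)$, with $\zeta$ standard Gaussian. The operators $\nabla$ and $\Delta$ act on $\omega$. We have $\partial_\Sigma\bar h=\frac12\nabla^2\bar h$. For $\Sigma$ near $I$, derivatives of bounded order are $O(\|h\|_\infty)$.

Let $H_y=\overline{L(y,\cdot)}-1$. Then $\Delta^m\nabla^lH_y(0,I)=\E[(L(y,\zeta)-1)\tr^m\He_{2m+l}(\zeta)]$. Suppose that $l<k$. In case (b) this tensor vanishes. In case (a) it vanishes unless $2m+l\ge k$, and then $d^{-m/2}\le q^m\le q^{(k-l)/2}$. In both cases a Taylor expansion at $(0,I)$ gives, for bounded $m,l$,
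\begin{equation}\label{eq:vanish}
d^{-m/2}\|\Delta^m\nabla^lH_y(\omega,\Sigma)\|\lesssim\varrho^{(k-l)_+}\qquad\text{if }\|\omega\|\le C\varrho,\ \ \|\Sigma-I\|\le Cq,\ \ q\le\varrho^2\le1 .
\end{equation}

The law of $z$ given $y$ is centered and at most $A$ times the Gaussian law. It is therefore sub-Gaussian, and
\[
\E L(y,\omega+\zeta)=\E[e^{\ip\omega z-\|\omega\|^2/2}\mid y]\le\min\{e^{\sigma\|\omega\|^2},A\},\qquad\sigma=C\log A\ge1.
\]
Put $\gamma=1/(2\sigma)$ and define the \emph{tilt}
\[
\lambda(\omega)=\begin{cases}0,&\|\omega\|^2\le\tau,\\ \omega/(1+\gamma),&\tau<\|\omega\|^2\le8\log A,\\ \sqrt{2\log A}\ \omega/\|\omega\|,&\text{otherwise.}\end{cases}
\]
For $\|\omega\|^2>\tau$ and $\lambda=\lambda(\omega)$, the two bounds above give
\begin{equation}\label{eq:tilt}
\E\big[L(y,\omega+\zeta)e^{-\ip\lambda{\omega+\zeta}}\big]=e^{-\ip\lambda\omega+\|\lambda\|^2/2}\,\E L(y,\omega-\lambda+\zeta)\le e^{-(1+\gamma)\|\lambda\|^2/2}.
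\end{equation}

\section{Projections of a Localized Measure}\label{app:bias}

A law $\mu$ of $W$ is \emph{localized at} $a\in\R^{d\times p}$ if its density with respect to the prior is at most $e^{qd}$, if $\|a\|^2\le qd$, and if
\begin{equation}\label{eq:loc}
\mu\big(|\ip v{\sqrt d\,W-a}|>\sqrt\kappa\big)\le2\delta\qquad\text{for every unit }v\in\R^{d\times p}.
\end{equation}
Fix a constant $m_*$ with $q^{m_*}\le\delta^{20p}$. Let $\cL_0=1$. For $1\le m\le m_*$, the function $\tr^m\He_{2m}(x)/(2^mm!\,d^m)$ is a polynomial in $\|x\|^2/d$ with bounded coefficients and Gaussian $L^2$ norm $O(d^{-m/2})$. Let $\cL_m$ be this polynomial times a smooth cutoff in $\|x\|^2/d$, equal to $1$ on $[0,2]$ and to $0$ beyond $3$. Then $\cL_m$ is bounded and $\|\nabla^2\cL_m\|_{\rm op}\le C/d$.

With $\Sigma_a=I-a^Ta/d$, define
\[
s_h(x,\omega)=\sum_{m=0}^{m_*}\cL_m(x)\,\Delta^m\bar h(\omega,\Sigma_a),\qquad
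\beta_h(\omega)=\max\ d^{-m/2}q^{(l-1)/2}\|\Delta^m\nabla^l\bar h(\omega,\Sigma)\|.
\]
The maximum is over $m\le m_*$, $1\le l\le2m_*+2$ and $\|\Sigma-I\|\le Cq$.

\begin{lemma}\label{lem:bias}
Let $\mu$ be localized at $a$, and let $h$ be measurable with $\|h\|_\infty\lesssim1$. For $x\sim\mathsf N(0,I_d)$ put
\[
\omega=a^Tx/\sqrt d,\qquad r_h(x)=\E_\mu h(W^Tx)-s_h(x,\omega).
\]
There are a set $\cN$ of measure at most $\delta$ and a function $t(x)\ge0$ with $\E e^{t/2}\le1+e^{-\log^2d}$ such that
\begin{align}
|r_h(x)|&\lesssim\beta_h(\omega)\sqrt{\kappa/d}+\sqrt\delta&&\text{for }x\notin\cN,\label{eq:typical}\\
|r_h(x)|&\lesssim\beta_h(\omega)\sqrt{\kappa(1+t)/d}+\kappa(1+t)/d&&\text{for all }x.\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
Write $U=W-a/\sqrt d$ and $g=\sqrt d\,U$, so that $W^Tx=\omega+U^Tx$. We always have $U^TU=I+O(\sqrt q)$. By \eqref{eq:loc},
\begin{equation}\label{eq:U}
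\|\E_\mu UU^T\|_{\rm op}\le C\kappa/d,\qquad \mu\big(\|U^TU-\Sigma_a\|>C\sqrt{q\kappa/d}\big)\le C\delta,
\end{equation}
where we used $U^TU=\Sigma_a-(a^TU+U^Ta)/\sqrt d$. For two independent draws from $\mu$, the density bound gives
\begin{equation}\label{eq:pair}
\mu^{\otimes2}(\|U^TU'\|>C\sqrt q)\le Ce^{-qd},\qquad\mu^{\otimes2}(\|U^TU'\|>\tfrac14)\le e^{-cd}.
\end{equation}
The same bounds hold for $W^TW'$.

\emph{Step 1: moments.} View $g$ as a vector in $\R^{dp}$. We claim that, for bounded $l$ and any function $F(W)$,
\begin{equation}\label{eq:mom}
\|\E_\mu[F\,\He_l(g)]\|\lesssim(qd)^{l/2}\|F\|_{L^2(\mu)},\qquad
\|\E_\mu\He_l(g)\|\lesssim\sqrt\kappa\,(qd)^{(l-1)/2}\quad(l\ge1).
\end{equation}
Let $G=WV^{1/2}$, with $V$ an independent $p\times p$ Wishart matrix with $d$ degrees of freedom. Under the prior, $G$ is standard Gaussian. The norm of $E=G-\sqrt d\,W$ is independent of $W$ and has bounded moments. Under $\mu$, the density of $G-a$ with respect to the Gaussian law has $L^2$ norm at most $e^{2qd}$. By H\"older's inequality, the $L^2$ norm of a function of $G-a$ is then at most $C$ times its Gaussian $L^{qd}$ norm.

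Lata{\l}a's moment bound \cite{Latala,AW} implies that, for a symmetric tensor $T$ of order $l\ge2$ and $r\ge2$,
\[
\|\ip T{\He_l}\|_{L^r}\le C_l\big(r^{(l-1)/2}\|T\|+r^{l/2}\|T\|_{\rm inj}\big),\qquad\|T\|_{\rm inj}=\sup_{\|v\|=1}|\ip T{v^{\otimes l}}|\le\|T\|.
\]
In particular, for every $l$ the second moment matrix of $\He_l(G-a)$ has operator norm $O((qd)^l)$. Now expand $\He_l(g)=\He_l(G-a-E)$ into the terms $\He_{l-i}(G-a)\otimes E^{\otimes i}$, and use $\|\E XX'^T\|^2\le\|\E XX^T\|_{\rm op}\E\|X'\|^2$. This proves the first claim. It reduces the second to the same bound for $T=\E\He_l(G-a)$.

By \eqref{eq:loc} and Cauchy--Schwarz, $\|T\|_{\rm inj}\lesssim\kappa^{l/2}+\sqrt\delta(qd)^{l/2}$. This settles $l=1$. For $l\ge2$,
\[
\|T\|^2=\E\ip T{\He_l(G-a)}\lesssim(qd)^{(l-1)/2}\|T\|+(qd)^{l/2}\|T\|_{\rm inj}.
\]
Since $\kappa\le qd$, we get $\|T\|^2\lesssim\kappa(qd)^{l-1}$.

\emph{Step 2: typical $x$, with $\omega$ a free parameter.} Let $\Phi_h(x)=\E_\mu h(\omega+U^Tx)-s_h(x,\omega)$. The Hermite component of degree $j$ of $h(\omega+U^Tx)$ is
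\[
\tfrac1{j!}\ip{\nabla^j\bar h(\omega,U^TU)}{(U^T)^{\otimes j}\He_j(x)}.
\]
Expanding $g^{\otimes j}$ in Hermite tensors turns it into
\[
\sum_{2m+l=j}\frac{d^{-j/2}}{2^mm!\,l!}\,\big\langle\Delta^m\nabla^l\bar h(\omega,U^TU)\otimes\tr^m\He_j(x),\ \He_l(g)\big\rangle .
\]
Note that $\|\ip T{\tr^m\He_j(x)}\|_{L^2}\le Cd^{m/2}\|T\|$. Average over $\mu$, for $j\le2m_*$. By \eqref{eq:U} and the first bound in \eqref{eq:mom}, replacing $U^TU$ by $\Sigma_a$ changes a term, in $L^2$, by
\[
\tO\Big(d^{-m/2}\sup_\Sigma\|\Delta^m\nabla^{l+2}\bar h\|\sqrt{q\kappa/d}\ q^{l/2}+\sqrt\delta\Big)\le\tO\big(\beta_h\sqrt{\kappa/d}+\sqrt\delta\big).
\]
After this replacement, the terms with $l=0$ sum to $s_h$, up to an error $e^{-cd}$ from the cutoff. The terms with $l\ge1$ have norm $\tO(\beta_h\sqrt{\kappa/d})$ by the second bound in \eqref{eq:mom}.

Components of degree $j$ of functions of $U^Tx$ and of $U'^Tx$ have correlation at most $(2\|U^TU'\|)^j$. By \eqref{eq:pair}, the part of $\E_\mu h(\omega+U^Tx)$ of degree at least $2m_*$ thus has squared norm $\tO(\delta^{20p})$. Apply hypercontractivity to the low degrees and Markov's inequality to the rest. This gives
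\begin{equation}\label{eq:Phi}
|\Phi_h(x)|\lesssim\beta_h(\omega)\sqrt{\kappa/d}+\sqrt\delta\qquad\text{outside a set of measure }\delta^{10p}.
\end{equation}
If $\|\nabla h\|_\infty\lesssim1$, the $L^2$ norm of $\nabla\Phi_h$ obeys the same bound. On low degrees the gradient is a bounded operator. On high degrees we apply the correlation bound to $\E_\mu[U\nabla h(\omega+U^Tx)]$.

\emph{Step 3: tails.} We use a consequence of Gaussian isoperimetry and Taylor's formula. If $\|\nabla^2\Phi\|_{\rm op}\le b_2$ everywhere and $|\Phi|+\|\nabla\Phi\|\le b_1$ on a set of measure $\frac12$, then for $s\ge1$
\begin{equation}\label{eq:iso}
|\Phi|\le C(b_1\sqrt s+b_2s)\qquad\text{outside a set of measure }e^{-s}.
\end{equation}
Fix a Schwartz kernel whose Fourier transform is $1$ on the unit ball and $0$ outside the ball of radius $2$. Let $h_j$ be the convolution of $h$ with this kernel rescaled to frequency $F_j=2^j\log^2d$. Choose $j_*$ with $F_{j_*}\in[d,2d)$, and write
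\[
h=h_0+\sum_{j=1}^{j_*}(h_j-h_{j-1})+(h-h_{j_*}).
\]
Averaging $h-h_j$ against a Gaussian with covariance of order $s_0I$ gives $\tO(e^{-cs_0F_j^2})$, uniformly in the mean. Indeed, this is the $L^1$ norm of the high-frequency part of the Gaussian density.

\emph{The last piece.} By \eqref{eq:pair}, except with probability $e^{-cd}$ the covariance of $W'^Tx$ given $W^Tx$ is at least $I/2$. So $\E_\mu(h-h_{j_*})(W^Tx)$ has second moment at most $e^{-cd}$. It is below $\delta$ outside a set of measure $e^{-cd}$.

\emph{The piece $h_0$.} Fix $\omega$. The quantities $s_{h_0},\beta_{h_0}$ differ from $s_h,\beta_h$ by at most $e^{-c\log^4d}$. By \eqref{eq:U}, $\|\nabla^2\Phi_{h_0}\|_{\rm op}\lesssim\kappa/d$. So \eqref{eq:iso} applies with $b_2\lesssim\kappa/d$ and with $b_1$ given by Step~2.

\emph{The middle pieces.} Fix $\omega$ and $j$. Write $x=\sqrt{1-4^{-j}}\,x'+2^{-j}x''$ with independent standard Gaussians, and condition on $x'$. Let $\Phi(x'')=\E_\mu(h_j-h_{j-1})(\omega+U^Tx)$. Since $4^{-j}F_j^2=\log^4d$, the second moment argument for the last piece gives $\E(\Phi^2+\|\nabla\Phi\|^2)\le e^{-c\log^4d}$, for every $x'$. Also $\|\nabla^2\Phi\|_{\rm op}\lesssim4^{-j}F_j^2\kappa/d\lesssim\kappa/d$. So $|\Phi|\le\delta$ outside a set of measure $\delta^{10p}$. By \eqref{eq:iso}, $|\Phi|\lesssim\kappa s/d$ outside a set of measure $e^{-s}$.

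\emph{Step 4: conclusion.} The functions $h_j$, $s_h$ and $\beta_h$ are $\tO(d)$-Lipschitz in $\omega$. Take a union bound over a $(\delta/d)$-net of the ball $\|\omega\|\le\sqrt d$. The net has at most $\delta^{-2p}$ points, and the ball contains $a^Tx/\sqrt d$ except with probability $e^{-cd}$. This proves \eqref{eq:typical}. It also shows, for $\log^2d\le s\le cd$, that
\[
|r_h|\lesssim\beta_h\sqrt{\kappa s/d}+\kappa s/d\qquad\text{outside a set of measure }e^{-s}.
\]
For $s>cd$ this bound holds everywhere, because $|r_h|\lesssim1$. Let $\log^2d+t(x)$ be the least $s\ge\log^2d$ for which it holds at $x$. This gives \eqref{eq:tail}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Protocols}

Let $J\subseteq\{1,\dots,n\}$ be an interval. A \emph{$J$-protocol} has one party for each sample in $J$, and one outside party that holds all the samples in $J^c$. It consists of \emph{sweeps}. In a sweep the outside party sends a message to the first party of $J$, each party sends one to the next, and the last party sends one to the outside. Messages are nonempty bit strings of prescribed lengths. Each is a deterministic function of the sender's samples and of all the messages the sender has received. The \emph{load} is the largest total number of bits on one link. The \emph{boundary transcript} $B$ lists the messages to and from the outside.

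Cut $J$ into intervals, and call these intervals and $J^c$ \emph{blocks}. Record the messages between blocks up to some time. The data that produce a given transcript form a product set $\prod_I\cA_I$ over the blocks. Define
\[
f_I=P_W^{\otimes I}(\cA_I)\big/P_0^{\otimes I}(\cA_I).
\]
Then $\prod_If_I$ is the likelihood ratio of the transcript, and $f_I$ changes only when $I$ sends a message.

\begin{lemma}\label{lem:basic}
Each of the following events has probability at most $e^{-s}$.
\begin{enumerate}
\item[(i)] $\log f_I>\sum_{I'\subseteq I}\log f'_{I'}+s$, where the $f'_{I'}$ belong to a fixed longer or more finely cut transcript. In particular, the event $\log f_I<-s$.
\item[(ii)] $\sqrt d\,\ip vW-(1+C/d)\|v\|^2/2>\sum_I\log f_I+s$, where $v\in\R^{d\times p}$ is a fixed function of the transcript.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), generate the coarse transcript. Then redraw the samples of $I$ from $P_0^{\otimes I}(\cdot\mid\cA_I)$ and generate the fine transcript. The resulting law has density $f_I/\prod f'_{I'}$ on the support of the true law, so this ratio has mean at most one. The special case compares with the empty transcript.

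For (ii), $\E[G\mid W]=c_dW$ with $c_d^2\ge d-C$, for $G$ as in Lemma~\ref{lem:bias}. By Jensen's inequality, the exponential of the left side has mean at most one when $W$ is independent of the transcript. Hence its ratio to $\prod_If_I$ has mean at most one under $P$. In both parts, Markov's inequality concludes.
\end{proof}

Let $X_T$ be the matrix with rows $x_i$, $i\in T$. By Gaussian concentration and a union bound, except with probability $e^{-cd/R}$,
\begin{equation}\label{eq:rip}
\|X_T\|_{\rm op}\le\sqrt d+\sqrt{d/R}+C\sqrt{|T|\log d}\qquad\text{for all }T\subseteq\{1,\dots,n\}.
\end{equation}

\subsection{The induction}

Fix a constant $\ell_*$ with $n\le R^{\ell_*}$. Put $C_0=4/\gamma+2$, which is $\tO(1)$. For $0\le\ell\le\ell_*$ let
\[
\Lambda_\ell=4^{\ell_*-\ell}\Lambda,\qquad\Theta_\ell=(C_0+1)^{2(\ell_*-\ell)}\Theta,\qquad u_\ell=(\ell_*-\ell+1)u .
\]
We prove the following statement by induction on $\ell$.

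\begin{quote}
$(\mathrm H_\ell)$\ \ Take a $J$-protocol with $|J|\le R^\ell$ and load at most $\Lambda_\ell$. Cut $J$ into two intervals $J',J''$, one of which may be empty. Then for all $\theta\in[\Theta,\Theta_\ell]$,
\[
P\big(\log f_{J^c}\le\theta,\ \ \log(f_{J'}f_{J''})>C_0\theta\big)\le e^{-u_\ell}.
\]
\end{quote}

The step uses \emph{extra sweeps}. In an extra sweep the outside party sends along $J$ the part of the boundary transcript that it has not yet circulated. Apart from this, each message has at most $d\log^3d$ bits. Extra sweeps do not change $f_{J^c}$. Adding $R^3$ of them to a protocol of load $\Lambda_\ell$ gives load at most $3\Lambda_\ell+\tO(R^3d)\le\Lambda_{\ell-1}$. The next lemma is proved in Appendix~\ref{app:sweep}.

\begin{lemma}\label{lem:sweep}
Assume $(\mathrm H_{\ell-1})$. Take a $J$-protocol with $|J|\le R^{\ell-1}$ and load at most $\Lambda_\ell$, followed by fewer than $R^3$ extra sweeps. Let $\cE$ be an event with $P(\cE)\ge e^{-u_\ell-u/2}$ on which $\log f_{J^c}\le\Theta_{\ell-1}$ and $\log f_J\ge\varphi$, for a number $\varphi$.

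Then there is an extra sweep in which party $i$ computes some $\lambda_i\in\R^p$, and which returns $v=d^{-1/2}\sum_{i\in J}x_i\lambda_i^T$ to accuracy $\delta$. There is also an event $\cE'\subseteq\cE$ with $\log(P(\cE)/P(\cE'))\lesssim\Theta/\kappa$. On $\cE'$, at most $\tO(d/R^2)$ of the $\lambda_i$ are nonzero, and
\[
\varphi\le Y+\tO(u),\qquad Y=\sum_{i\in J}\Big(\ip{\lambda_i}{z_i}-\frac{1+\gamma/2}2\|\lambda_i\|^2\Big).
\]
\end{lemma}

\begin{proof}[Proof of $(\mathrm H_\ell)$]
The case $\ell=0$ holds because $f_J\le A$ for a single sample. Assume $(\mathrm H_{\ell-1})$, and suppose that the event $\cE$ in $(\mathrm H_\ell)$ has probability above $e^{-u_\ell}$. We shall shrink $\cE$ several times, keeping its probability above $e^{-u_\ell-u/2}$. We may therefore discard polynomially many events of probability $e^{-u_{\ell-1}}$. These include the failures of $(\mathrm H_{\ell-1})$, of \eqref{eq:rip}, and of Lemma~\ref{lem:basic} with $s=u_0=o(\Theta)$.

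\emph{First crossing.} Cut $J$ into at most $R+1$ pieces $J_b$ of length at most $R^{\ell-1}$, refining $J',J''$. Let $\Psi_t=\sum_b\log f_{J_b}$ after the $t$-th message between blocks. By Lemma~\ref{lem:basic}(i), $\Psi_t$ eventually exceeds $(C_0-1)\theta$ on $\cE$. Shrink $\cE$ by a polynomial factor so that the first such time $t$ is deterministic, and stop the protocol there.

Let $J_{b_0}$ be the sender at time $t$. By the minimality of $t$ and Lemma~\ref{lem:basic}(i),
\[
\log f_{J_{b_0}^c}\le\theta+(C_0-1)\theta+3u_0\le(C_0+1)\theta .
\]
View the protocol as a $J_{b_0}$-protocol. Then $(\mathrm H_{\ell-1})$ gives $\log f_{J_{b_0}}\le C_0(C_0+1)\theta$. Another use of Lemma~\ref{lem:basic}(i) gives
\[
\log f_{J_b^c}\le(C_0+1)^2\theta\le\Theta_{\ell-1}\qquad\text{for every }b.
\]

\emph{Extending each piece.} Treat the pieces one after another. For $J_b$, shrink $\cE$ so that $\varphi=\lfloor\log f_{J_b}\rfloor$ is deterministic, and apply Lemma~\ref{lem:sweep}. If the new value of $\log f_{J_b}$ is at least $\varphi+u$ on half of $\cE'$, restrict to that part, increase $\varphi$ by $u$, and apply the lemma again. Otherwise restrict to the part where it is smaller, and stop.

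By $(\mathrm H_{\ell-1})$, $\varphi$ never exceeds $C_0\Theta_{\ell-1}$. So we stop after $\tO(R^2)$ sweeps. Over all pieces, $\log P(\cE)$ drops by $\tO(R^3\Theta/\kappa)=o(u)$, as required. Let $Y_b$ and $v_b$ come from the last sweep on $J_b$. On $\cE$, both the original and the final value of $\log f_{J_b}$ are at most $Y_b+\tO(u)$. Write $Y=\sum_bY_b$ and $v=\sum_bv_b$, and let $\Psi'$ be the sum of the final values. Then
\begin{equation}\label{eq:up}
\max\{\Psi_t,\Psi'\}\le Y+\tO(\Theta/R).
\end{equation}

\emph{Contraction.} Only $\tO(d/R)$ of the $\lambda_i$ are nonzero. By \eqref{eq:rip}, $\|v\|^2\le(1+\tO(R^{-1/2}))\sum_i\|\lambda_i\|^2$. Also $\sqrt d\ip vW=\sum_i\ip{\lambda_i}{z_i}$. Put $\vartheta=1/(1+\gamma/4)$, and apply Lemma~\ref{lem:basic}(ii) to $v/\vartheta$ and the transcript that includes all the extra sweeps. We obtain
\[
Y\le\sqrt d\,\ip vW-\frac{1+\gamma/3}2\|v\|^2\le\vartheta\,(\theta+\Psi'+3u_0).
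\]
Together with \eqref{eq:up}, this gives
\[
\Psi_t\le\frac{\vartheta}{1-\vartheta}\,\theta+\tO(\Theta/R)=(C_0-2+o(1))\,\theta .
\]
This contradicts the choice of $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the seed. The algorithm is then a $J$-protocol with $J=\{1,\dots,n\}$, load $KS\le\Lambda$ and $f_{J^c}=1$. By $(\mathrm H_{\ell_*})$, $\log f_J\le C_0\Theta$ except with probability $e^{-u}$. Apply Lemma~\ref{lem:basic}(ii), with $s=u$, to the $2p$ matrices $\pm\sqrt\Theta\,\hat ve_j^T$. This gives $\|W^T\hat v\|^2\le p(C_0+2)^2\Theta/d$, except with total probability $(2p+1)e^{-u}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:sweep}}\label{app:sweep}

Let $Q=P(\cdot\mid\cE)$, so that $Q\le e^{u_0}P$ and $\KL(Q\|P)\le u_0$. Expectations and informations refer to $Q$ unless stated otherwise. Number the samples of $J$ from $0$. Let $B$ be the current boundary transcript and $M_i$ the list of messages that party $i$ has received so far. Note that $M_i$ is a function of $B$ and $\xi_{<i}=(\xi_0,\dots,\xi_{i-1})$.

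\subsection{Localizing the posteriors}

We construct centers $a_i\in\R^{d\times p}$, starting from $a_{-1}=0$. Let $[i]_s$ be $i$ with its $s$ lowest binary digits set to zero. At position $i$, the \emph{state} $c$ consists of $B$, $M_i$, the earlier centers $a_{[i]_s}$ with $[i]_s<i$, and a current center $a$, initially $a_{i-1}$. Put $N=\lceil4(C_0+1)\Theta_{\ell-1}/\kappa\rceil$.

Suppose that there is a map $c\mapsto e(c)$ into unit matrices for which the event
\[
\big\{|\ip{e(c)}{\sqrt d\,W-a}|>\sqrt\kappa\big\}\cap\{\text{fewer than $N$ updates so far}\}
\]
has $Q$-probability at least $\delta^2$. Then hold a \emph{round}: on this event, \emph{update} $a$ to the orthogonal projection of $\sqrt d\,W$ onto the span of $e(c)$ and all the centers in $c$. Repeat until no such map exists. Call the resulting state $c_i$ and its center $a_i$, and move to position $i+1$.

Each round adds $\delta^2$ to the expected number of updates, so there are at most $N/\delta^2$ rounds in all. We round the centers, and the coefficients of each projection in an orthonormal basis determined by $c$, to multiples of $\delta^2$. The resulting errors are negligible below and are omitted.

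The state $c_i$ is a function of $(B,\xi_{<i},W)$. We always have $\sqrt d\ip aW=\|a\|^2$, and each update raises $\|a\|^2$ by at least $\kappa$. If $j=[i]_s$ and $j'=[i]_{s+1}$, then $a_{j'}$ belongs to the state throughout $[j',j]$. Hence $\|a_j-a_{j'}\|^2=\|a_j\|^2-\|a_{j'}\|^2$. Summing over the distinct pairs $(j,j')$ for a fixed $s$ gives
\begin{equation}\label{eq:orth}
\sum\|a_j-a_{j'}\|^2\le\max_i\|a_i\|^2 .
\end{equation}

Call $x$ \emph{regular} if $\|x\|^2\le2d$ and $|\cL_m(x)|\le d^{-m/2}\log^{2m}d$ for all $m\le m_*$. Put $\omega_i=a_i^Tx_i/\sqrt d$. If $x_i$ is regular, let $\lambda_i$ be $\lambda(\omega_i)$ rounded to the grid $d^{-2}\mathbb Z^p$. Otherwise let $\lambda_i=0$.

The construction uses $W$ only through the list of rounds in which an update occurs and the coefficients of those updates. Call this list the \emph{advice}. It has $\tO(\Theta/\kappa)=o(u)$ bits. For each fixed advice string, the construction is an extra sweep: it carries $O(\log d)$ centers and the partial sums of $v$, and returns $v$ and the last center.

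Apply $(\mathrm H_{\ell-1})$ to every advice string and every cut, and Lemma~\ref{lem:basic}(ii) to the last center. We obtain an event $\cG$ with $Q(\cG^c)\le e^{-u/4}$ on which all these transcripts have likelihood ratio at most $e^{(C_0+1)\Theta_{\ell-1}}$, and
\begin{equation}\label{eq:center}
\max_i\|a_i\|^2\le3(C_0+1)\Theta_{\ell-1}\lesssim\Theta .
\end{equation}
In particular, fewer than $N$ updates occur on $\cG$. We include \eqref{eq:rip}, and \eqref{eq:unif} below, in $\cG$.

Let $\mu_i=Q(W\in\cdot\mid c_i)$. For fixed advice, $c_i$ is a function of the transcript cut just before $i$. Summing over advice strings gives
\[
Q(c_i=c,\ \mathrm dW,\ \cG)\le e^{\tO(\Theta)}\,\pi_i(c)\,P(\mathrm dW)
\]
for some probability distribution $\pi_i$. The states with $Q(c)<\delta\pi_i(c)$ have total $Q$-probability at most $\delta$. Since no further round was possible at position $i$,
\[
\E\sup_{\|e\|=1}\mu_i\big(|\ip e{\sqrt d\,W-a_i}|>\sqrt\kappa\big)\le\delta^2+Q(\cG^c).
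\]
Recall that $qd=R\Theta$. By Markov's inequality, except with probability $C\delta$ the state $c_i$ is \emph{good}: $\mu_i$ is within total variation $\delta$ of a law localized at $a_i$, namely $Q(W\in\cdot\mid c_i,\cG)$.

\subsection{Two entropy inequalities}

Define
\[
D_i=\E\log L(y_i,z_i)-I(\xi_i;W\mid c_i),\qquad\eta_i=\E\,\KL\big(Q(\xi_i\mid c_i)\,\|\,P_0\big),
\]
and let $D=\sum_iD_i$ and $\eta=\sum_i\eta_i$. We claim that
\begin{equation}\label{eq:entropy}
\varphi\le D+u_0,\qquad\eta\le D+C\Lambda .
\end{equation}

Let $\xi=(\xi_i)_{i\in J}$ and $P_0^B=P_0^{\otimes J}(\cdot\mid\cA_J)$. The law $P(\xi\mid B,W)$ has density $f_J^{-1}\prod_iL(y_i,z_i)$ with respect to $P_0^B$. Therefore
\[
\sum_i\E\log L(y_i,z_i)-\E\log f_J=\E\,\KL\big(Q(\xi\mid B,W)\|P_0^B\big)-\E\,\KL\big(Q(\xi\mid B,W)\|P(\xi\mid B,W)\big).
\]
The last divergence is at most $u_0$. Given $B$, membership in $\cA_J$ depends on $\xi_{<i}$ only through $M_i$. So the conditional law of $\xi_i$ given $\xi_{<i}$ under $P_0^B$ is a function $\nu_{c_i}$ of $c_i$. By the chain rule and convexity,
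\[
\E\,\KL\big(Q(\xi\mid B,W)\|P_0^B\big)\ge\sum_i\E\,\KL\big(Q(\xi_i\mid c_i,W)\|\nu_{c_i}\big)\ge\sum_iI(\xi_i;W\mid c_i).
\]
Since $\E\log f_J\ge\varphi$, this proves the first claim.

For the second, expand $\E\,\KL(Q(\xi_i\mid c_i,W)\|P_0)$ in two ways to get
\[
\eta_i=D_i+\E\,\KL\big(Q(\xi_i\mid c_i,W)\|P_W\big).
\]
By the chain rule and convexity again, the last terms sum to at most
\[
\E\,\KL\big(Q(\xi\mid B,W)\|P_W^{\otimes J}\big)\le u_0+H(B)\le C\Lambda .
\]

\subsection{The contribution of one sample}

Let $\Gamma=(\log d)^{0.9}$ and
\[
h_{\lambda,y}(z)=L(y,z)\exp\big(-\max\{\ip\lambda z,-\Gamma\}\big),
\]
so that $\|h_{\lambda,y}\|_\infty\lesssim1$. Apply the entropy inequality to the laws of $W$ given $(c_i,\xi_i)$ and given $c_i$, with test function $\log h_{\lambda_i,y_i}(W^Tx_i)$. It yields
\begin{equation}\label{eq:DV}
D_i\le\E\max\{\ip{\lambda_i}{z_i},-\Gamma\}+\E\log Z_i,\qquad Z_i=\int h_{\lambda_i,y_i}(W'^Tx_i)\,\mu_i(\mathrm dW').
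\end{equation}
Under $P$ the $z_i$ are independent standard Gaussians, and each $x_i$ is irregular with probability at most $e^{-c\log^2d}$. The entropy inequality and Assumption~\ref{ass} give
\begin{equation}\label{eq:rare}
\E\sum_i\big(3\sqrt{\log A}\,\|z_i\|-\Gamma\big)_++\E\,\#\{i:x_i\text{ irregular}\}\lesssim u .
\end{equation}

Next we isolate the part of $Z_i$ that depends only on the center. Let $\chi_\tau(\omega)\in[0,1]$ be $\tau^{-1/2}$-Lipschitz, equal to $1$ for $\|\omega\|^2\le\tau$ and to $0$ for $\|\omega\|^2\ge4\tau$. For $\|a\|^2\le qd$ put
\[
\psi_a(x,y)=\mathbf 1\{x\text{ regular}\}\,\chi_\tau(\omega)\,s_{L(y,\cdot)-1}(x,\omega),\qquad\omega=a^Tx/\sqrt d,
\]
and put $\psi_a=0$ for other $a$. By \eqref{eq:vanish}, for $\|a\|^2,\|a'\|^2\le qd$,
\begin{equation}\label{eq:psi}
|\psi_a|\lesssim\tau^{k/2},\qquad|\psi_a-\psi_{a'}|\lesssim\tau^{(k-1)/2}\,\frac{\|(a-a')^Tx\|+\|a-a'\|}{\sqrt d}.
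\end{equation}
With $\beta=\tau^{(k-1)/2}\sqrt{\kappa/d}$, we claim that
\begin{equation}\label{eq:one}
\E\Big[\log Z_i+\frac{1+\gamma/2}2\|\lambda_i\|^2-\psi_{a_i}(\xi_i)\Big]\lesssim\beta\sqrt{\eta_i}+\frac{\kappa\eta_i}d+\sqrt\delta+Q(x_i\text{ irregular}).
\end{equation}

The bracket is always at most $\tO(1)$. This accounts for irregular samples and for states that are not good. Fix a good state. Let $\nu$ be the conditional law of $\xi_i$, and $\bar\eta=\KL(\nu\|P_0)$. Replace $\mu_i$ by the nearby localized law, which changes $Z_i$ by $\tO(\delta)$. Apply Lemma~\ref{lem:bias} for every $y$, to $L(y,\cdot)-1$ and to $h_{\lambda,y}$ for each of the polynomially many grid values of $\lambda$. Let $\cN$ be the exceptional set of $L(y,\cdot)-1$, and let $t$ be the largest of all the functions $t(x)$. By the entropy inequality,
\begin{equation}\label{eq:t}
\E_\nu t+\nu(\cN)\le C(\bar\eta+\delta).
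\end{equation}

\emph{Regular samples with $\|\omega\|^2\le\tau$.} Here $\lambda=0$, and
\[
\log Z_i\le Z_i-1=\psi_a+r,\qquad r=r_{L(y,\cdot)-1}.
\]
Set $r=0$ on all other samples. The function $r_h$ is linear in $h$, and $\int L(y,z)\mathsf Z(\mathrm dy)=1$ for every $z$. Hence $\E_{P_0}r=0$, and likewise $\E_{P_0}\psi_a=0$.

By \eqref{eq:vanish}, $\beta_h(\omega)\lesssim\tau^{(k-1)/2}$. So $|r|\lesssim\beta$ off $\cN$, and $|r|\lesssim\beta\sqrt{1+t}+\kappa(1+t)/d$ on $\cN$. Use Pinsker's inequality for $r\mathbf 1_{\cN^c}$, whose mean under $P_0$ is $\tO(\delta)$. Use \eqref{eq:t} for $r\mathbf 1_{\cN}$. This gives
\[
\E_\nu r\lesssim\beta\sqrt{\bar\eta}+\kappa\bar\eta/d+\sqrt\delta .
\]

\emph{Regular samples with $\|\omega\|^2>\tau$.} Let $h=h_{\lambda,y}$. We first check that, for $m\ge1$,
\begin{equation}\label{eq:aligned}
\beta_h(\omega)\lesssim\|\lambda\|,\qquad d^{-m/2}|\Delta^m\bar h(\omega,\Sigma_a)|\lesssim d^{-1/6}\|\lambda\|^2 .
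\end{equation}
This is immediate if $\|\omega\|\ge1$. If $\|\omega\|<1$, the truncation at $\Gamma$ has a superpolynomially small effect. Up to that error,
\[
\Delta^m\nabla^l\bar h=e^{-\ip\lambda\omega+\lambda^T\Sigma\lambda/2}\,(\Delta-2\lambda\cdot\nabla+\|\lambda\|^2)^m(\nabla-\lambda)^{\otimes l}(1+H_y)(\omega-\Sigma\lambda,\Sigma).
\]
Apply \eqref{eq:vanish} with $\varrho=\|\lambda\|$ and $k\ge3$. It gives the first bound in \eqref{eq:aligned}. It also bounds the second quantity by $\tO(\|\lambda\|^3+d^{-1/2}\|\lambda\|^2)$. That quantity is trivially $\tO(d^{-1/2})$ as well, and \eqref{eq:aligned} follows.

Truncation only decreases $h$. So \eqref{eq:tilt}, \eqref{eq:aligned} and \eqref{eq:tail} give
\[
Z_i\le e^{-(1+\gamma)\|\lambda\|^2/2}+\tO\Big(q+d^{-1/6}\|\lambda\|^2+\|\lambda\|\sqrt{\frac{\kappa(1+t)}d}+\frac{\kappa(1+t)}d\Big).
\]
The term $q$ covers the difference $\Sigma_a-I$ and the rounding of $\lambda$. Both $e^{\|\lambda\|^2}$ and $1/\gamma$ are $\tO(1)$. Each of $q$, $\kappa/d$ and $|\psi_a|$ is polynomially smaller than $\tau$, and $\|\lambda\|^2\ge\tau/4$. Taking logarithms and using Young's inequality, we get
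\[
\log Z_i+\frac{1+\gamma/2}2\|\lambda\|^2-\psi_a\le\tO(\kappa t/d).
\]
By \eqref{eq:t}, these samples contribute $\tO(\kappa\bar\eta/d+\delta)$. Averaging over the state proves \eqref{eq:one}.

\subsection{Summation}

Let $\tilde\psi_a=\psi_a-\E_{P_W}\psi_a$. By \eqref{eq:psi}, these variables and their differences are sub-Gaussian under $P_W$. There are $e^{\tO(d)}$ rounded centers. So, except with probability $e^{-d}$, for all intervals $I$ and all rounded $a,a'$ of squared norm at most $qd$,
\begin{equation}\label{eq:unif}
\Big|\sum_{i\in I}\tilde\psi_a(\xi_i)\Big|\lesssim\sqrt{|I|\,d\,\tau^k},\qquad
\Big|\sum_{i\in I}(\tilde\psi_a-\tilde\psi_{a'})(\xi_i)\Big|\lesssim\sqrt{|I|\,\tau^{k-1}}\ \|a-a'\|.
\end{equation}
Write
\[
\tilde\psi_{a_i}=\tilde\psi_{a_0}+\sum_s\big(\tilde\psi_{a_{[i]_s}}-\tilde\psi_{a_{[i]_{s+1}}}\big).
\]
For fixed $s$, the pair of centers is constant on dyadic intervals of length $2^s$. By \eqref{eq:orth}, \eqref{eq:center}, \eqref{eq:unif} and Cauchy--Schwarz, $|\sum_i\tilde\psi_{a_i}(\xi_i)|\lesssim\sqrt{nd\tau^k}$ on $\cG$.

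For a good state, $\E_{\mu_i}\E_{P_W}\psi_{a_i}=\E_{P_0}[(\E_{\mu_i}L(y,W^Tx)-1)\psi_{a_i}]$. By \eqref{eq:vanish} and \eqref{eq:typical}, the first factor is $\tO(\tau^{k/2})$ on the support of $\psi_{a_i}$, outside $\cN$. So this mean is $\tO(\tau^k)$. With \eqref{eq:par},
\[
\E\sum_i\psi_{a_i}(\xi_i)\lesssim\sqrt{nd\tau^k}+n\tau^k+1\lesssim u .
\]

The same decomposition counts the nonzero tilts. If $\lambda_i\ne0$, then some increment $e=a_{[i]_s}-a_{[i]_{s+1}}$, or $e=a_0$, satisfies $\|e^Tx_i\|^2\ge c\tau d/\log^2d$. Let $T$ be the set of such $i$ for a given increment. On $\cG$, \eqref{eq:rip} gives $|T|\tau d\lesssim\|e\|^2(d+|T|)$. Since $\|e\|^2\lesssim\Theta=\tau d/R^2$, it follows that $|T|\lesssim\|e\|^2/\tau$. By \eqref{eq:orth}, at most $\tO(\Theta/\tau)=\tO(d/R^2)$ tilts are nonzero on $\cG$. With \eqref{eq:rare}, this also shows that $\E Y\le d$.

Now sum \eqref{eq:DV} over $i$, using \eqref{eq:rare}, \eqref{eq:one} and Cauchy--Schwarz:
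\[
D\le\E Y+\tO\big(u+\beta\sqrt{n\eta}+\kappa\eta/d\big).
\]
By \eqref{eq:par}, $n\beta^2\le\Theta/(dR^6)$. Substituting into $\eta\le D+C\Lambda$ shows that $\eta\lesssim\Lambda$. Hence $\beta\sqrt{n\eta}\lesssim\Theta/R^8$ and $\kappa\eta/d\lesssim\Theta/R^4$. By \eqref{eq:entropy},
\[
\varphi\le\E Y+\tO(u).
\]
The variance of $Y$ is polynomial in $d$, because $\E\sum_i\|z_i\|^2\le C(n+u_0)$. By Cantelli's inequality, $Y\ge\E Y-1$ with $Q$-probability at least $d^{-C}$. Intersect this event with $\cE\cap\cG$, and restrict to its most likely advice string. This defines $\cE'$, and that advice string defines the sweep. \qed

\section{Proof of Proposition~\ref{prop:upper}}

Choose a bounded function $\mathcal T$ such that $T=\E[\mathcal T(y)\He_k(z)]\ne0$. After a change of sign, $\ip T{e^{\otimes k}}$ has a positive maximum over unit vectors $e\in\R^p$, attained at some $e_*$. Then $T[e_*^{\otimes(k-1)}]$ is a positive multiple of $e_*$.

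(i) Given a unit vector $v$, put $m=W^Tv$. Average $\mathcal T(y)\He_k(x)[v^{\otimes(k-1)}]$ over $N=d^{k-1+\varepsilon/2}\Theta^{2-k}$ fresh samples, and normalize. The average has mean $WT[m^{\otimes(k-1)}]$ and covariance $O(1/N)$ in operator norm.

Suppose that $\|m\|^2\ge\Theta/d$ and that $m/\|m\|$ is close to $e_*$. By Chebyshev's inequality, with probability $1-o(1)$ the new overlap has norm at least a constant times
\[
\min\{1,\ \|m\|^{k-1}\sqrt{N/d}\}\ge\min\{1,\ d^{\varepsilon/4}\|m\|\}.
\]
Its direction is that of $T[m^{\otimes(k-1)}]$, up to $o(1)$. This direction depends continuously on $m/\|m\|$ and equals $e_*$ at $e_*$. So if the initial direction is close enough to $e_*$, then $O(1/\varepsilon)$ steps give a constant overlap. Since $N\gg d$, one more step gives overlap $1-o(1)$. A uniformly random start meets both initial conditions with probability $e^{-O(\Theta)}$.

(ii) Take $\Theta=1$ and repeat $\lceil\log d\rceil$ times. Keep the candidate with the largest average of $\mathcal T(y)\ip{\He_k(x)}{v^{\otimes k}}$ over $d$ fresh samples. This average estimates $\ip T{m^{\otimes k}}$, which is close to its maximum only if $\|m\|\ge\frac12$.

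(iii) Let $p=1$, and use batches of $N=d^{k/2+\varepsilon/2}$ samples. For odd $k$, average $\mathcal T(y)\tr^{(k-1)/2}\He_k(x)$. The mean is $TW$ and the covariance is $O(d^{(k-1)/2}/N)$. So the squared overlap exceeds $d^{-1/2}$ with probability $1-o(1)$, and we continue as in (i) with $\Theta=\sqrt d$.

For even $k$, start from a random $v$ and repeatedly replace it by the normalized average of $\mathcal T(y)\tr^{(k-2)/2}\He_k(x)\,v$. The mean is $TmW$ and the covariance is $O(d^{(k-2)/2}/N)$. Each step therefore multiplies the overlap by a constant times $d^{\varepsilon/4}$, until it is close to one.

All these procedures store a bounded number of vectors, and $O(\log d)$ bits per coordinate suffice. \qed

\end{document}
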